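\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\vpara}[1]{\vspace{0.05in}\noindent\textbf{#1 }}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{One Feature Prompt for Many Graphs:\\ Exact Universality at Near-Optimal Size for Nonlinear GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

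\begin{document}
\maketitle

\begin{abstract}
Graph Prompt Feature (GPF) adapts a frozen graph neural network by adding a vector to every node feature, and GPF-plus replaces this vector with an attentive mixture of $k$ basis vectors. Their universality theorem treats one graph at a time. It was proved for linear models and later extended to nonlinear models with full-rank weights. We show that a single GPF-plus prompt reproduces any prompting function exactly on $m$ graphs simultaneously, whatever their sizes, provided that no feature vector occurs in two graphs. The model needs only a topological property of its weights. This property holds for full-rank leaky-ReLU networks, for pre-normalized residual networks with arbitrary blocks, and with high probability for random ReLU networks whose output dimension $d$ is a small fraction of the feature dimension $F$. We prove that $m+2$ basis vectors always suffice and that $m$ can be necessary. For generic features, $(d+1)m/(F+d)+O(d)$ suffice, while every Lipschitz model of width $d$ needs more than $dm/(F+d)$. With a trainable linear head, a rank condition on one Jacobian is enough to fit arbitrary labels, and graphs may share features subject to a condition that is already necessary for linear models.
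\end{abstract}

\section{Introduction}

Prompt tuning adapts a pre-trained graph neural network (GNN) by editing its input while its weights stay fixed. \citet{fang} proposed two such methods that leave the graph structure untouched. GPF adds one vector $p$ to all node features, and GPF-plus adds a feature-dependent mixture of $k$ basis vectors. Their main theorem says that, for an input graph $(\bA,\bX)$ and any prompted graph $(\hat\bA,\hat\bX)$, some $p$ satisfies $f(\bA,\bX+p)=f(\hat\bA,\hat\bX)$. In this sense a feature prompt can replace any hand-designed prompting function.

Two gaps separate this guarantee from the way prompts are used. The first is the order of the quantifiers. The theorem chooses $p$ after seeing the graph, whereas a task has one prompt for all of its graphs, and a single vector generally cannot serve a batch \citep{wang}. The second is the model. The original proof assumes that $f$ is linear. \citet{wang} allow nonlinear layers with full-rank weights, but full rank is not enough for ReLU (Appendix~\ref{app:models}), and common architectures contain layers that increase the width.

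\textit{Can one feature prompt reproduce any prompting function on an entire dataset, and how large must it be?} If different graphs have different features, one could try to prescribe the prompt at every node. The size of such a prompt would grow with the total number of nodes. We show that it is enough to prescribe it at one feature vector per graph. The softmax denominator makes that vector dominate the others, and a degree argument turns the resulting approximate solution into an exact one. Our contributions are the following.
\begin{itemize}
\item We prove that one GPF-plus prompt realizes arbitrary embeddings on $m$ graphs at once, with a size independent of the numbers of nodes and edges and of the depth (Theorem~\ref{t:main}).
\item We determine the required size up to an additive $2$ in the worst case. For generic features and models of width $d$, we determine its leading term up to a factor $1+1/d$ (Theorem~\ref{t:lower}).
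\item We verify our hypothesis for several families of nonlinear models, including ReLU networks with expanding layers (Theorem~\ref{t:models}). With a trainable head, it follows from a rank condition at a single point (Theorem~\ref{t:head}).
\end{itemize}

\section{Related work}

\vpara{Theory of Graph Prompts}
The simulation argument of \citet{fang} has been carried over to other prompt designs, including prompt subgraphs \citep{sun}, prompts on subsets of nodes \citep{lee} and node-wise prompts \citep{xu}. \citet{gmp} express several of these designs as prompts on messages. The closest work is \citet{wang}. Their Theorem~3 treats GPF on one graph for nonlinear GCNs with full-rank weights. For batches, their Theorem~6 bounds the error of a single vector from below. Their Theorem~7 gives a spectral error bound for prompt subgraphs, which add nodes and links to each input. To our knowledge, no earlier result gives exact universality of a shared feature prompt for nonlinear GNNs, or determines its size.

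\vpara{Surjectivity and Interpolation}
\citet{jiang} use fixed points and Brouwer degree to prove that neural blocks, including pre-normalized residual blocks, are surjective. We apply the same tool to $m$ coupled equations that share one prompt. Fitting points one hyperplane at a time goes back to \citet{baum}. For generic points and real scalar labels, \citet{bubeck} and \citet{madden} interpolate within a constant factor of the parameter count, the latter through a full-rank Jacobian. We need vector values that depend continuously on the targets, so we prove the required interpolation statement directly. Our analysis of random ReLU networks uses the observation that a small input change flips few units \citep{allenzhu,bartlett}.

\section{Methodology}

Section~\ref{s:prelim} fixes the class of models, and Section~\ref{s:shared} formulates universality on a dataset. Section~\ref{s:design} describes our prompt, and Section~\ref{s:theory} states the guarantees. The proofs and the extension to node-wise tasks are in the appendix.

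\subsection{Preliminaries}\label{s:prelim}

A graph with $N\ge1$ nodes is a pair $(\bA,\bX)$, where $\bA$ is its adjacency matrix and $\bX\in\R^{N\times F}$ has rows $x_v$. Vectors are rows, $|\cdot|$ is the Euclidean norm, and $\Ball$ is the closed unit ball of $\R^d$.

\vpara{Frozen Models.}
We consider models of the form
\begin{equation}\label{e:model}
\bH_0=\bX,\qquad \bH_l=\sigma_l(\bS_l\bH_{l-1}\bW_l+\bB_l)\quad(1\le l\le L),\qquad f(\bA,\bX)=\rho\,\bH_L ,
\end{equation}
where $\bW_l\in\R^{F_{l-1}\times F_l}$, $F_0=F$ and $F_L=d$. We assume the following throughout.
\begin{itemize}
\item The diffusion matrices $\bS_l$ are nonnegative with positive diagonal, and the pooling vector $\rho\in\R^N$ is positive. Both depend only on $\bA$.
\item For each $\bA$, the term $\bB_l=\bB_l(\bA,\bX)$ is continuous in $\bX$ and is $o(\|\bX\|)$ as $\|\bX\|\to\infty$.
\item The entrywise activation $\sigma_l$ is continuous, and $\sigma_l(z)/z$ has finite limits as $z\to\pm\infty$.
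\end{itemize}
The identity, ReLU, leaky ReLU, GELU and softplus are all allowed. The class contains GCN, and GIN with $\epsilon>-1$, under sum or mean pooling. The inner MLP layers of GIN have $\bS_l=\bI$. Biases, additive edge features and frozen batch normalization are absorbed into $\bW_l$ and $\bB_l$. The class also contains pre-normalized residual layers
\begin{equation}\label{e:prenorm}
\bH_l=\bH_{l-1}+\mathrm{Block}_l(\bA,\mathrm{LayerNorm}(\bH_{l-1}))
\end{equation}
with any continuous block, such as graph attention. Indeed, with the usual stabilized normalization, the last term is continuous and bounded.

\vpara{The Skeleton.}
Let $\sigma_l^\infty(z)=\lim_{R\to\infty}\sigma_l(Rz)/R$, which is linear on each half-line. The \textit{skeleton} of $f$ is the bias-free MLP $\Phi\colon\R^F\to\R^d$ given by
\[
h_0(p)=p,\qquad z_l(p)=h_{l-1}(p)\bW_l,\qquad h_l(p)=\sigma^\infty_l(z_l(p)),\qquad \Phi=h_L .
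\]
It is positively homogeneous and involves no graph. A unit of layer $l$ is \textit{kinked} if $\sigma_l^\infty$ is not linear. A point $p$ is \textit{regular} if no kinked unit has pre-activation zero at $p$. A subset of $\R^F$ is \textit{sign-coherent} if no kinked unit has both a positive and a negative pre-activation on it.

\subsection{Shared Graph Prompt Tuning}\label{s:shared}

A GPF-plus prompt \citep{fang} has basis vectors $p^b_1,\dots,p^b_k\in\R^F$ and projections $a_1,\dots,a_k\in\R^F$. It replaces every node feature $x$ by $x+p(x)$, where
\begin{equation}\label{e:gpf}
p(x)=\frac{\sum_{j=1}^k e^{\ip{a_j}{x}}\,p^b_j}{\sum_{j=1}^k e^{\ip{a_j}{x}}}.
\end{equation}
GPF is the case $k=1$. Let $\mathcal D=\{(\bA_i,\bX_i)\}_{i=1}^m$ be a dataset. We call $k$ basis vectors \textit{universal on $\mathcal D$} if, for all $T_1,\dots,T_m\in\R^d$, one prompt \eqref{e:gpf} satisfies
\begin{equation}\label{e:goal}
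f(\bA_i,\bX_i+p(\bX_i))=T_i\qquad(1\le i\le m),
\end{equation}
where $p$ acts row by row. Taking $T_i=f(\hat\bA_i,\hat\bX_i)$ reproduces any prompting function on all of $\mathcal D$. We write $k^*$ for the least universal $k$.

Let $\mathcal X$ be the set of distinct feature vectors in $\mathcal D$, and let $n=|\mathcal X|$. Each graph has positive node weights $w=\rho\,\bS_L\cdots\bS_1$. Define $\bC\in\R^{m\times\mathcal X}$ by letting $\bC_{ix}$ be the total weight of the nodes of graph $i$ that have feature $x$. This is the coefficient matrix used in the proof of Theorem~2 of \citet{fang}. If no feature vector occurs in two graphs, its rows have disjoint supports and $\rank\bC=m$.

\subsection{Shared Prompt Design}\label{s:design}

\vpara{Steerable Models.}
We call $f$ \textit{steerable} if there is an affine map $\iota\colon\R^d\to\R^F$ such that $\Phi\circ\iota$ has no zero on $\partial\Ball$ and its Brouwer degree on $\Ball$ at $0$ is nonzero. We call $f$ \textit{linearly steerable} if $\iota$ can be chosen so that $\iota(\Ball)$ is sign-coherent and $\Phi(\iota(s))=s$ on $\Ball$. The latter asks for linearity on one disc only, and the model may be nonlinear elsewhere. Both properties depend only on the weights and activations.

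\vpara{The Prompt.}
An \textit{exponential sum of length $K$} is a function
\[
g_\xi(x)=\sum_{j=1}^K e^{\ip{u_j}{x}}q_j,\qquad q_j\in\R^d,\quad u_j\in\R^F,\quad u_1=0,
\]
with parameter $\xi=(q_1,\dots,q_K,u_2,\dots,u_K)$. Write $\iota(s)=p_0+s\bU$. For $a\in\R^F$ and positive numbers $\gamma,\delta,\Lambda,R$, we use
\begin{equation}\label{e:design}
p(x)=R\,\frac{\iota(\delta g_\xi(x))}{Z(x)},\qquad
Z(x)=\sum_{j=1}^K e^{\ip{u_j}{x}}+e^{\Lambda\ip{a}{x}}+e^{-\gamma\Lambda\ip{a}{x}} .
\end{equation}
This is a GPF-plus prompt with $k=K+2$. Its projections are $u_1,\dots,u_K,\Lambda a,-\gamma\Lambda a$. Its basis vectors are $R(p_0+\delta q_1\bU)$, then $R\delta q_j\bU$ for $2\le j\le K$, and finally two zero vectors. A large $\Lambda$ puts distinct features on different scales. A large $R$ makes the original features and the terms $\bB_l$ negligible.

\subsection{Theoretical Analysis}\label{s:theory}

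We call the features \textit{generic} if the $n$ distinct feature vectors avoid a Lebesgue null subset of $(\R^F)^n$, constructed in Appendix~\ref{app:main}, that depends only on $n,m,F,d$. If the node features have a joint density, then almost surely they are generic and no two graphs share one.

\begin{theorem}\label{t:main}
(Shared Universal Capability of GPF-plus) Let $f$ be a model \eqref{e:model} and let $\mathcal D$ consist of $m$ graphs. Assume one of the following:
\begin{itemize}
\item[(a)] $f$ is steerable, and no feature vector occurs in two different graphs;
\item[(b)] $f$ is linearly steerable, and $\rank\bC=m$.
\end{itemize}
Then any $k\ge m+2$ basis vectors are universal on $\mathcal D$. If the features are generic, the same holds for any
\[
k\ \ge\ (d+1)\Big\lceil\frac{m}{F+d}\Big\rceil+d+2 .
\]
For $m=1$, GPF itself is universal.
\end{theorem}

The last statement shows that every vector in $\R^d$ is the embedding of some graph. For steerable models, reproducing all prompting functions is therefore equivalent to \eqref{e:goal}, and the next lower bounds apply to both formulations.

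\begin{theorem}\label{t:lower}
(Optimality of the Prompt Size) Suppose that $f$ is locally Lipschitz in $\bX$ and depends on $\bX$ only through $\bX\bW$, for a fixed matrix $\bW\ne0$ of rank at most $r$.
\begin{itemize}
\item[(i)] On every dataset, if $k<(md+F)/(F+r)$ or $nr<md$, then \eqref{e:goal} has no solution for almost every $(T_1,\dots,T_m)$.
\item[(ii)] If $f$ is an injective function of $x\bW$ on the one-node graph, then $k^*\ge m$ on some dataset in which no two graphs share a feature vector.
\item[(iii)] If all activations are the identity and the $\bB_l$ do not depend on $\bX$, then no $k$ is universal unless $\rank\bC=m$.
\end{itemize}
\end{theorem}

Part (ii) applies to every full-rank leaky-ReLU GCN of constant width $d\le F$, so the bound $m+2$ is optimal up to an additive $2$. In part (i) we may take $r=d$ if $F=d$, or if $F_1=d$ and the $\bB_l$ do not depend on $\bX$. For every such model and every generic dataset covered by Theorem~\ref{t:main},
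\begin{equation}\label{e:sandwich}
\frac{md}{F+d}\ <\ k^*\ \le\ \Big(1+\frac1d\Big)\frac{md}{F+d}+2d+3 .
\end{equation}
For example, $F=d=300$ gives $0.5\,m<k^*\le0.502\,m+603$. Next we identify models to which the theorem applies.

\begin{theorem}\label{t:models}
(Steerable Architectures)
\begin{itemize}
\item[(i)] If every $\bW_l$ has rank $F_l$ and every $\sigma_l^\infty$ is strictly increasing, then $f$ is steerable.
\item[(ii)] If $\Phi$ vanishes at a regular point where its Jacobian has rank $d$, then $f$ is linearly steerable. This includes linear models of rank $d$, and a linear layer of rank $d$ followed by any layers \eqref{e:prenorm}.
\item[(iii)] For $L\ge2$ and $\kappa\ge1$ there is $\varepsilon>0$ with the following property. Let $\sigma^\infty_l$ be ReLU for $l<L$ and the identity for $l=L$. Let the hidden widths lie in $[F/\kappa,\kappa F]$, and let $d\le\varepsilon F$. If the $\bW_l$ are independent, each with i.i.d.\ nondegenerate centered Gaussian entries, then $f$ is steerable with probability at least $1-e^{-\varepsilon F}$.
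\end{itemize}
\end{theorem}

For $m=1$, part (ii) recovers the linear theorem of \citet{fang} for the diffusions in \eqref{e:model}, after restricting the output space to the row space of $\bW_1\cdots\bW_L$. Part (i) recovers the full-rank theorem of \citet{wang} for leaky ReLU. The event in part (iii) concerns only the weights, so it serves all datasets and all targets at once.

In practice a projection head is trained together with the prompt. A much weaker condition on the frozen model is then sufficient.

\begin{theorem}\label{t:head}
(Effectiveness for All Labels) Suppose that the Jacobian of $\Phi$ has rank greater than $c$ at some regular point. Then there is a head $\theta\in\R^{d\times c}$, depending only on $\Phi$, with the following property. For every dataset with $\rank\bC=m$ and all labels $y_1,\dots,y_m\in\R^c$, some GPF-plus prompt with $k=m+2$ satisfies
\[
f(\bA_i,\bX_i+p(\bX_i))\,\theta=y_i\qquad(1\le i\le m).
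\]
For generic features, $k=(c+1)\lceil m/(F+c)\rceil+c+2$ suffices.
\end{theorem}

The hypothesis can be certified by evaluating one Jacobian. For a random ReLU network whose widths $F_0,\dots,F_L$ are at least $\omega$, it holds for all $c<\omega/4$ with probability at least $1-Le^{-\omega/8}$ (Appendix~\ref{app:head}). \citet{fang} construct particular labels that GPF fits exactly, whereas here every labeling is fitted. For instance, with $F=300$ and generic features, $20$ basis vectors fit arbitrary scalar labels on $2408$ graphs of any size.

\section{Conclusion}

We have shown that one GPF-plus prompt can reproduce any prompting function on a whole dataset for a broad class of nonlinear frozen GNNs. For models of width $d$, its size nearly matches the parameter count. The results are existence statements: the prompts can have very large norm, and we make no claim about optimization or generalization. Some diversity of features is unavoidable, since Theorem~\ref{t:lower}(i) rules out large datasets built from a few atom types. It remains open whether the factor $1+1/d$ in \eqref{e:sandwich} can be removed when $F\ge2$.

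\appendix
\section{Extra Materials for Section 3}

\subsection{Extension to node-wise tasks}

Take one graph with pairwise distinct node features, and select nodes $v_1,\dots,v_m$. The representation of $v_i$ is \eqref{e:model} with $\rho$ equal to the indicator of $v_i$. The proof of case (b) below never uses the positivity of $\rho$, and $\bC$ now consists of the rows $v_1,\dots,v_m$ of $\bS_L\cdots\bS_1$. Hence Theorems~\ref{t:main}(b) and~\ref{t:head} hold for these $m$ node representations whenever those rows are independent. In particular, they hold whenever the diffusion matrices are invertible.

\subsection{Proof for Theorem 1}\label{app:main}

We first reduce the theorem to interpolation at $m$ points, and then solve the interpolation problem. We use three standard properties of the Brouwer degree at $0$, for continuous maps on the closure of a bounded open set with no zero on its boundary (see \citet{deimling} for the theory).
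\begin{itemize}
\item[(D1)] If $|\varphi'-\varphi|<|\varphi|$ on the boundary, then $\varphi'$ and $\varphi$ have the same degree. A map of nonzero degree has a zero.
\item[(D2)] The degree of a Cartesian product of maps is the product of their degrees.
\item[(D3)] An injective map with an interior zero has degree $\pm1$.
\end{itemize}
Let $f^\infty$ be the model \eqref{e:model} with $\bB_l=0$ and activations $\sigma^\infty_l$. It is Lipschitz and positively homogeneous in the features.

\begin{proposition}\label{p:scale}
Fix a graph $(\bA,\bX)$. As $R\to\infty$, we have $R^{-1}f(\bA,\bX+R\bP)\to f^\infty(\bA,\bP)$, uniformly for $\bP$ in bounded sets. If the rows $P_v$ of $\bP$ form a sign-coherent set, then
\begin{equation}\label{e:coherent}
f^\infty(\bA,\bP)=\sum_v w_v\,\Phi(P_v).
\end{equation}
\end{proposition}

\begin{proof}
A continuous function of sublinear growth is uniformly $o(R)$ on balls of radius $O(R)$. This applies to $\bB_l$ and to $\sigma_l-\sigma_l^\infty$. Since $\sigma_l^\infty$ is Lipschitz, the convergence follows by induction over the layers.

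For \eqref{e:coherent}, we show that layer $l$ of $f^\infty$ outputs $\bS_l\cdots\bS_1h_l(\bP)$, where $h_l$ acts row by row. If this holds for $l-1$, the next pre-activation is $\bS_l\cdots\bS_1z_l(\bP)$. Either $\sigma_l^\infty$ is linear, or each column of $z_l(\bP)$ is entirely nonnegative or entirely nonpositive. In both cases $\sigma_l^\infty$ commutes with multiplication by the nonnegative matrix $\bS_l\cdots\bS_1$. This completes the induction, and pooling gives \eqref{e:coherent}.
\end{proof}

By homogeneity, the nonnegative multiples of the points of a sign-coherent set again form a sign-coherent set. In particular, every ray from the origin is sign-coherent.

Call points $x^{(1)},\dots,x^{(m)}$ \textit{$K$-interpolable} if there is a continuous map $s\mapsto\xi(s)$, defined for $s=(s_1,\dots,s_m)\in\Ball^m$, such that $g_{\xi(s)}$ has length $K$ and $g_{\xi(s)}(x^{(i)})=s_i$ for all $i$. Adding zero terms shows that this property persists when $K$ increases.

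\begin{proposition}\label{p:reduce}
Assume (a) or (b) of Theorem~\ref{t:main}. If every $m$ distinct points of $\mathcal X$ are $K$-interpolable, then $K+2$ basis vectors are universal on $\mathcal D$.
\end{proposition}

\begin{proof}
\textit{Step 1: selecting $m$ features.} Choose $a$ so that $\ip{a}{\cdot}$ is injective on $\mathcal X$. For all but finitely many $\gamma>0$, the nonnegative function
\[
\tau(x)=\max\{\ip{a}{x},-\gamma\ip{a}{x}\}
\]
is also injective on $\mathcal X$. Fix such a $\gamma$, and order the columns of $\bC$ by increasing $\tau$. Since $\rank\bC=m$, row reduction gives an invertible $\bM$ such that each row of $\bM\bC$ has first nonzero entry $1$, and these entries lie in distinct columns $x^{(1)},\dots,x^{(m)}$. In case (a) we take $\bM$ diagonal. Then $x^{(i)}$ is the feature of graph $i$ with least $\tau$, and $\bM_{ii}=1/\bC_{ix^{(i)}}$.

Let $\xi(s)$ interpolate at these points. In case (a), put $\delta=1$. In case (b), use compactness to choose $\delta>0$ with $\delta g_{\xi(s)}(x)\in\Ball$ for all $s\in\Ball^m$ and $x\in\mathcal X$. Consider the prompt \eqref{e:design} with $\xi=\xi(s)$. Write its values on graph $i$ as $R\,\bP_i(s)$, and its denominator as $Z_s$. There is a constant $C_0$, independent of $s$ and $\Lambda$, such that $e^{\Lambda\tau(x)}\le Z_s(x)\le C_0e^{\Lambda\tau(x)}$ on $\mathcal X$. Therefore, uniformly in $s$,
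\begin{equation}\label{e:ratio}
Z_s(x)/Z_s(x')\to0\quad\text{as }\Lambda\to\infty,\qquad\text{for }x,x'\in\mathcal X\text{ with }\tau(x)<\tau(x').
\end{equation}

\textit{Step 2: decoupling the graphs.} Define
\[
\Xi_i(s)=\frac{Z_s(x^{(i)})}{\delta}\sum_{j=1}^m\bM_{ij}\,f^\infty(\bA_j,\bP_j(s)).
\]
We claim that $\Xi_i(s)\to\Phi(\iota(s_i))$ uniformly on $\Ball^m$ as $\Lambda\to\infty$.

In case (a), homogeneity gives $\Xi_i(s)=\bM_{ii}f^\infty(\bA_i,Z_s(x^{(i)})\bP_i(s))$. The rows of $Z_s(x^{(i)})\bP_i(s)$ equal $\iota(s_i)$ at the nodes with feature $x^{(i)}$, and all other rows tend to zero by \eqref{e:ratio}. The limiting rows lie on one ray, so the claim follows from \eqref{e:coherent} and the Lipschitz property of $f^\infty$.

In case (b), every row of $\bP_j(s)$ is a positive multiple of a point of $\iota(\Ball)$. Thus \eqref{e:coherent} gives
\[
f^\infty(\bA_j,\bP_j(s))=\delta\sum_{x\in\mathcal X}\bC_{jx}\frac{g_{\xi(s)}(x)}{Z_s(x)},
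\qquad
\Xi_i(s)=\sum_{x\in\mathcal X}(\bM\bC)_{ix}\frac{Z_s(x^{(i)})}{Z_s(x)}\,g_{\xi(s)}(x).
\]
In the last sum, the terms before $x^{(i)}$ vanish, and those after it tend to zero by \eqref{e:ratio}. The term at $x^{(i)}$ is $s_i=\Phi(\iota(s_i))$. This proves the claim.

\textit{Step 3: an exact solution.} Let $\varphi(s)=(\Phi(\iota(s_i)))_{i=1}^m$. On the boundary of $\Ball^m$ some $s_i$ lies in $\partial\Ball$, so $|\varphi|\ge\mu$ there for some $\mu>0$. By (D2), $\varphi$ has nonzero degree. Fix $\Lambda$ so large that $|\Xi-\varphi|<\mu/2$ on $\Ball^m$. Given the targets, define the continuous map
\[
\Xi^R_i(s)=\frac{Z_s(x^{(i)})}{\delta R}\sum_{j=1}^m\bM_{ij}\big(f(\bA_j,\bX_j+R\,\bP_j(s))-T_j\big).
\]
Since $\Lambda$ is now fixed, Proposition~\ref{p:scale} gives $|\Xi^R-\Xi|<\mu/2$ on $\Ball^m$ for large $R$. By (D1), $\Xi^R$ has a zero. As $Z_s>0$ and $\bM$ is invertible, the corresponding prompt satisfies \eqref{e:goal}.
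\end{proof}

Any $m$ distinct points are $m$-interpolable. Indeed, take $u_j=(j-1)a$ with $\ip{a}{\cdot}$ injective on the points, and solve the resulting Vandermonde system for the $q_j$. To use fewer terms, we must also vary the $u_j$.

A zero of a $C^1$ map is \textit{nondegenerate} if the derivative there is onto. By the inverse function theorem, every map sufficiently close in $C^1$ near this point has a nondegenerate zero nearby. Call a finite tuple $\mathcal P$ of points \textit{$K$-good} if there is a parameter $\xi^*$ of length $K$, called a \textit{witness}, such that
\begin{itemize}
\item $\xi^*$ is a nondegenerate zero of the evaluation map $\xi\mapsto g_\xi|_{\mathcal P}$, and
\item the values of $g_{\xi^*}$ on $\R^F$ span $\R^d$.
\end{itemize}
Goodness is an open condition on the tuple, and it is preserved by permuting or deleting points. A $K$-good tuple of $m$ points is $K$-interpolable. To see this, take a smooth right inverse of the evaluation map on $\eta\Ball^m$ for a small $\eta>0$, evaluate it at $\eta s$, and divide all the $q_j$ by $\eta$.

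The next proposition adds $F+d$ points at the cost of $d+1$ terms.

\begin{proposition}\label{p:extend}
Let $\mathcal P$ be $K$-good with witness $\xi^*$. Let $\mathcal H$ consist of $F$ affinely independent points, and let $b_1,\dots,b_d\in\R^F$. Suppose that an affine function $t$ satisfies
\begin{equation}\label{e:order}
t|_{\mathcal H}=0,\qquad 0>t(b_1)>\dots>t(b_d),\qquad t(x)<t(b_d)\ \text{ for all }x\in\mathcal P .
\end{equation}
If $g_{\xi^*}(b_1),\dots,g_{\xi^*}(b_d)$ are linearly independent, then $(\mathcal P,\mathcal H,b_1,\dots,b_d)$ is $(K+d+1)$-good.
\end{proposition}

\begin{proof}
Put $t_j=t(b_j)$. Fix an $F$-dimensional space $V$ of affine functions for which restriction to $\mathcal H$ is a bijection onto $\R^{\mathcal H}$. For $\Gamma\in\R^{\mathcal H\times d}$ near zero and each $r\in\{0,\dots,d\}$, we seek $\eta_r\in V$ such that $E_r=\exp(rt+\eta_r)$ satisfies
\begin{equation}\label{e:implicit}
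E_r(h)=1+\sum_{j=1}^d\Gamma_{hj}E_r(b_j)\qquad(h\in\mathcal H).
\end{equation}
At $\Gamma=0$, the choice $\eta_r=0$ is a solution, and the derivative of the equations in $\eta_r$ is the restriction map. The implicit function theorem gives a solution $\eta_r$ that is smooth in $\Gamma$ and vanishes at $\Gamma=0$.

At $\Gamma=0$, the vectors $(1,E_r(b_1),\dots,E_r(b_d))$, $0\le r\le d$, form a Vandermonde matrix with the distinct nodes $1,e^{t_1},\dots,e^{t_d}$. Hence, for small $\Gamma$, there are smooth coefficients $c_{jr}(\Gamma)$ such that
\[
\sum_r c_{jr}=0,\qquad \sum_r c_{jr}E_r(b_i)=\mathbf 1_{i=j}\qquad(1\le i,j\le d).
\]
By \eqref{e:implicit}, they also satisfy $\sum_rc_{jr}E_r(h)=\Gamma_{hj}$.

For $\beta$ in a bounded subset of $\R^{\mathcal H\times d}$ and large $\lambda$, put
\[
\Gamma_{hj}=e^{\lambda t_j}\beta_{hj},\qquad \phi_j=e^{\lambda(t-t_j)}\sum_{r=0}^dc_{jr}E_r .
\]
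This is well defined because $t_j<0$. We have exactly $\phi_j(b_i)=\mathbf 1_{i=j}$ and $\phi_j(h)=\beta_{hj}$. At any fixed $x$ with $t(x)<t_d$, both $\phi_j(x)$ and its derivative in $\beta$ tend to zero as $\lambda\to\infty$, uniformly for bounded $\beta$.

For $v_1,\dots,v_d\in\R^d$, let $\tilde g=g_\xi+\sum_j\phi_jv_j$. All the $\phi_j$ are combinations of the same $d+1$ exponentials $e^{\lambda t}E_r$ of affine functions. So $\tilde g$ is an exponential sum of length $K+d+1$, and its parameter is a smooth function of $(\xi,v,\beta)$. As $\lambda\to\infty$, its values on the enlarged tuple converge locally in $C^1$ to the map
\[
(\xi,v,\beta)\ \longmapsto\ \Big(g_\xi|_{\mathcal P},\ \ \big(g_\xi(b_j)+v_j\big)_j,\ \ \big(g_\xi(h)+\textstyle\sum_j\beta_{hj}v_j\big)_h\Big).
\]
Take $\xi=\xi^*$ and $v_j=-g_{\xi^*}(b_j)$. These $v_j$ form a basis, so some $\beta$ makes the third component vanish as well. The derivative at this zero is block triangular with surjective diagonal blocks. For large $\lambda$, the actual map therefore has a nondegenerate zero that converges to this one. By the chain rule, the corresponding parameter of $\tilde g$ is a nondegenerate zero of the evaluation map on the enlarged tuple.

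It remains to check the spanning condition. Since $g_{\xi^*}$ is analytic, its values on the open half-space $\{t<t_d\}$ already span $\R^d$. Fix $d$ points there at which its values are independent. At these points $\tilde g\to g_{\xi^*}$, so the values of $\tilde g$ span $\R^d$ for large $\lambda$.
\end{proof}

\begin{proposition}\label{p:generic}
For every integer $\nu\ge0$, almost every tuple of $\nu(F+d)$ points of $\R^F$ is $(d+\nu(d+1))$-good.
\end{proposition}

\begin{proof}
For $\nu=0$, take distinct $u_1=0,u_2,\dots,u_d$ and a basis $q_1,\dots,q_d$.

Let $\nu\ge1$. Consider the set of tuples $(\mathcal P,\mathcal H,b_1,\dots,b_d)$ of $\nu(F+d)$ points that have $\mathcal H$ affinely independent, satisfy \eqref{e:order} for some $t$, and are not $(d+\nu(d+1))$-good. It is a difference of open sets, hence measurable. By induction, almost every $\mathcal P$ has a witness $\xi^*$ of length $d+(\nu-1)(d+1)$. For each such $\mathcal P$, Proposition~\ref{p:extend} places the corresponding section inside the zero set of $\det(g_{\xi^*}(b_1),\dots,g_{\xi^*}(b_d))$. This analytic function is not identically zero, by the spanning condition, so the section is null. By Fubini's theorem, the whole set is null, and so are its finitely many permuted copies.

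Finally, almost every tuple can be permuted to satisfy \eqref{e:order}. Outside the zero sets of finitely many nonzero polynomials, any $F+1$ of its points are affinely independent, and a nonzero affine function vanishing at $F$ of them takes distinct values at the others. Let $\mathcal H$ be the vertex set of a facet of the convex hull, and let $t$ vanish on $\mathcal H$ and be negative at the other points. Among those points, take $b_1,\dots,b_d$ to be the ones with the largest values of $t$, in decreasing order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Any $m$ distinct points are $m$-interpolable, so Proposition~\ref{p:reduce} gives the first bound. Put $\nu=\lceil m/(F+d)\rceil$. By Proposition~\ref{p:generic}, deletion of points and Fubini's theorem, almost every $m$-tuple is $(d+\nu(d+1))$-good. We define the features to be generic if all $m$-tuples of distinct points of $\mathcal X$ have this property. This excludes a null set depending only on $n,m,F,d$, and Proposition~\ref{p:reduce} gives the second bound.

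For $m=1$, use the constant prompt $R\,\iota(s)$. By Proposition~\ref{p:scale},
\[
R^{-1}\big(f(\bA,\bX+R\,\iota(s))-T_1\big)\ \to\ \Big(\sum_vw_v\Big)\Phi(\iota(s))
\]
uniformly on $\Ball$. By (D1), the left side has a zero for large $R$.
\end{proof}

\subsection{Proof for Theorem 2}

\vpara{Part (i).}
Subtracting $a_k$ from all projections leaves \eqref{e:gpf} unchanged, so we may assume $a_k=0$. Without changing the outputs, we may also project all basis vectors onto the orthogonal complement of $\{x:x\bW=0\}$, which has dimension at most $r$. The attainable tuples then form a locally Lipschitz image of a Euclidean space of dimension at most $(k-1)F+kr$. Such an image is null in $\R^{md}$ if $(k-1)F+kr<md$. Likewise, the outputs are a locally Lipschitz function of the $n$ projected values $p(x)$, $x\in\mathcal X$. So the attainable set is also null if $nr<md$.

\vpara{Part (ii).}
Fix $x\ne0$ and $v$ with $v\bW\ne0$. For $1\le i\le m$, let graph $i$ be a single node with feature $ix$, and let $T_i$ be the embedding of a single node with feature $ix+(-1)^iv$. By injectivity, \eqref{e:goal} forces $p(ix)\bW=(-1)^iv\bW$. Hence the function
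\[
t\ \longmapsto\ \sum_{j=1}^k\ip{p_j^b\bW}{v\bW}\,e^{t\ip{a_j}{x}}
\]
alternates strictly in sign at $t=1,\dots,m$, and has at least $m-1$ real zeros. A nonzero combination of $k$ real exponentials has at most $k-1$ real zeros, by induction and Rolle's theorem. Thus $k\ge m$.

\vpara{Part (iii).}
Here $f(\bA_i,\bX_i+p(\bX_i))-f(\bA_i,\bX_i)=\sum_x\bC_{ix}\Phi(p(x))$. Any linear relation among the rows of $\bC$ therefore imposes a nontrivial affine constraint on the attainable targets. \qed

\subsection{Proof for Theorem 3}\label{app:models}

\vpara{Part (i).}
Complete each $\bW_l$ to an invertible square matrix $(\bW_l,\bW_l')$, and put
\[
\Psi(p)=\big(\Phi(p),\,h_0(p)\bW_1',\dots,h_{L-1}(p)\bW'_L\big)\in\R^d\times\R^{F-d}.
\]
Inverting one layer at a time shows that $\Psi$ is a homeomorphism. If $F=d$, take $\iota$ to be the identity and apply (D3).

Otherwise, consider the hyperplanes defined by all nonzero linear forms that occur as linear pieces of coordinates of the $z_l$. The map $\Psi$ is linear on each closed chamber of this finite arrangement, and $\Phi^{-1}(0)$ is a union of faces. Since $\Phi^{-1}(0)$ is homeomorphic to $\R^{F-d}$, it contains a face of dimension $F-d$. Let $V$ be the span of this face, and let $p_0$ lie in its relative interior. On the face, $\Psi$ agrees with a linear map $\Psi_V\colon V\to\{0\}\times\R^{F-d}$, which is injective and hence bijective.

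Every hyperplane of the arrangement through $p_0$ contains $V$. For small $u\in V^\perp$ and small $v\in V$, the points $p_0$, $p_0+v$, $p_0+u$ and $p_0+u+v$ therefore lie in one closed chamber. This gives
\[
\Psi(p_0+u+v)=\Psi(p_0+u)+\Psi_V(v).
\]
Suppose that $\Phi(p_0+u)=\Phi(p_0+u')$ for sufficiently small $u,u'\in V^\perp$. Then $\Psi(p_0+u')-\Psi(p_0+u)=\Psi_V(v)$ for a small $v\in V$. Injectivity of $\Psi$ gives $u'=u+v$, so $u'=u$. Thus $\Phi$ is injective on a small $d$-dimensional ball around $p_0$ in $p_0+V^\perp$, and it vanishes at the center. Now (D3) applies.

\vpara{Part (ii).}
Near a regular point $p_0$ the signs of the kinked units are constant, and $\Phi(p)=p\bJ$, where $\bJ$ is the Jacobian. Choose $\bU$ with $\bU\bJ=\bI$. If $p_0\bJ=0$, then $\iota(s)=\lambda(p_0+s\bU/\lambda)$ has the required properties for large $\lambda$. The two listed families have no kinked units and have a linear skeleton of rank $d$, so we can take $p_0=0$.

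\vpara{Part (iii).}
Rescaling the weights multiplies $\Phi$ by a positive constant, so we assume that all variances are $1/F$. All constants below are positive and depend only on $L$ and $\kappa$. An event is \textit{likely} if it fails with probability at most $C'e^{-c'F}$ for such constants. We use the following bound \citep[Corollary~5.35]{vershynin}. For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+\lambda$ of $\sqrt{n_1}$, with probability at least $1-2e^{-\lambda^2/2}$.

Let $p_0$ be the first coordinate vector, and let $\bD_l$ be the diagonal indicator matrix of the positive entries of $z_l(p_0)$. Put
\[
\bM_l=\bW_{l+1}\bD_{l+1}\cdots\bW_{L-1}\bD_{L-1}\quad(0\le l\le L-1),\qquad \bJ=\bM_0\bW_L,
\]
with $\bM_{L-1}=\bI$. The $\bM_l$ are independent of $\bW_L$. It is likely that $\|\bW_l\|\le3\sqrt\kappa$ for all $l$. In that case $C_1=(3\sqrt\kappa)^L$ bounds every $\|\bM_l\|$, every $|h_l(p_0)|$, and the Lipschitz constant of every $z_l$.

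\textit{Step 1: $\bJ$ is well conditioned.} Fix $h\ne0$ and $v$, and let $\zeta$ be a column of $\bW_l$. By the symmetry $\zeta\mapsto-\zeta$, the indicator of $h\zeta>0$ is a fair coin independent of $(v\zeta)^2$. Now condition on the earlier layers, assume $h_{l-1}(p_0)\ne0$, and let $v$ be determined by these layers. Binomial and chi-squared tail bounds show that $|v\bW_l\bD_l|^2\ge|v|^2/(4\kappa)$ is likely.

Apply this layer by layer, starting from each of the $F$ coordinate vectors. It is then likely that all $h_l(p_0)$ with $l<L$, and all rows of $\bM_0$, have norm at least a constant $c_1$. Since the squared singular values of $\bM_0$ sum to at least $c_1^2F$ and are at most $C_1^2$, at least $c_2F$ singular values exceed $c_1/2$. Apply the Gaussian bound to $\bW_L$ on the span of the corresponding right singular vectors. For $\varepsilon\le c_2/16$, it is likely that all $d$ singular values of $\bJ$ are at least $c_3=c_1\sqrt{c_2}/4$.

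\textit{Step 2: sparse errors have little effect.} Let $0<\delta<1$. Each hidden layer has at most $(e\kappa/\delta)^{\delta F}$ sets of at most $\delta F$ units. For one such set, the vectors $v\bM_l$ with $v$ supported on it form a subspace of dimension at most $\delta F$, independent of $\bW_L$. Use the Gaussian bound with $\lambda=2\sqrt{\delta F\log(e\kappa/\delta)}$, and take a union bound. It is likely that
\begin{equation}\label{e:sparse}
|v\bM_l\bW_L|\le C_1\Big(\sqrt\varepsilon+\sqrt\delta+2\sqrt{\delta\log(e\kappa/\delta)}\Big)|v|\le\frac{c_3}{3LC_1}|v|
\end{equation}
for all $1\le l<L$ and all $v$ with at most $\delta F$ nonzero entries. We fix $\delta$, and require $\varepsilon$ to be small, so that the second inequality holds.

\textit{Step 3: few units change sign.} Given the earlier layers, the entries of $z_l(p_0)$ are independent centered Gaussians. Their variance is at least $c_1^2/F$ when $|h_{l-1}(p_0)|\ge c_1$. Put $\beta=c_1\delta/(4\kappa)$. The expected number of entries of magnitude at most $\beta/\sqrt F$ is then at most $\delta F/4$, so it is likely that each hidden layer has at most $\delta F/2$ of them.

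Put $\varrho=\beta\sqrt{\delta/2}/C_1$. For every $|u|\le\varrho$, the vector $\Delta_l=z_l(p_0+u)-z_l(p_0)$ has norm at most $C_1\varrho$. Hence at most $\delta F/2$ of its entries exceed $\beta/\sqrt F$ in magnitude. The linearization error
\[
v_l=h_l(p_0+u)-h_l(p_0)-\Delta_l\bD_l
\]
therefore has at most $\delta F$ nonzero entries, and $|v_l|\le|\Delta_l|\le C_1\varrho$. Unrolling the layers gives
\begin{equation}\label{e:unroll}
\Phi(p_0+u)=\Phi(p_0)+u\bJ+\sum_{l=1}^{L-1}v_l\bM_l\bW_L .
\end{equation}

\textit{Step 4: the degree.} Given the hidden layers, $\Phi(p_0)$ has $d\le\varepsilon F$ independent centered Gaussian entries of variance at most $C_1^2/F$. For small $\varepsilon$ it is thus likely that $|\Phi(p_0)|\le c_3\varrho/3$. Let the rows of $\bU$ be the $d$ left singular vectors of $\bJ$, and put $\iota(s)=p_0+\varrho s\bU$. For $|s|=1$, equations \eqref{e:sparse} and \eqref{e:unroll} give
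\[
|\Phi(\iota(s))-\varrho s\bU\bJ|\le\tfrac23c_3\varrho<|\varrho s\bU\bJ| .
\]
By (D1) and (D3), $\Phi\circ\iota$ has degree $\pm1$. The constants in the failure probabilities do not change when $\varepsilon$ decreases, and $1\le d\le\varepsilon F$ forces $F\ge1/\varepsilon$. For small enough $\varepsilon$, the total failure probability is therefore at most $e^{-\varepsilon F}$. \qed

\vpara{Full rank does not suffice for ReLU.}
Take two ReLU layers with $\bS_l=\bA+\bI$, no biases, sum pooling, $\bW_1=\bI_2$ and $\bW_2=\left(\begin{smallmatrix}1&-2\\-2&1\end{smallmatrix}\right)$. On a single node, the two pre-activations of the second layer have a nonpositive sum, so at most one output coordinate is positive. Two isolated nodes with features $(1,0)$ and $(0,1)$ have embedding $(1,1)$. No feature prompt on the single node reproduces this graph. Some hypothesis beyond full rank is thus needed even for $m=1$.

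\subsection{Proof for Theorem 4}\label{app:head}

Near the given regular point $p_0$ we have $\Phi(p)=p\bJ$, with $\rank\bJ\ge c+1$. The quotient of the row space of $\bJ$ by the span of $p_0\bJ$ has dimension at least $c$. So there is $\theta\in\R^{d\times c}$ with $p_0\bJ\theta=0$ and $\rank(\bJ\theta)=c$. The map $f\theta$ is again a model \eqref{e:model}, with one more linear layer and skeleton $\Phi\theta$. It is linearly steerable by Theorem~\ref{t:models}(ii). Theorem~\ref{t:main}(b), applied with output dimension $c$, completes the proof. \qed

\vpara{The hypothesis for random weights.}
Take the activations of Theorem~\ref{t:models}(iii), widths $F_0,\dots,F_L\ge\omega$, and independent weight entries with densities symmetric about zero. Fix $p_0\ne0$. Given $h_{l-1}(p_0)\ne0$, the entries of $z_l(p_0)$ are almost surely nonzero and have independent fair signs. By Hoeffding's inequality, with probability at least $1-Le^{-\omega/8}$, the point $p_0$ is regular and every hidden layer has at least $\omega/4$ active units.

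For each fixed activation pattern, the rank of $\bW_1\bD_1\cdots\bD_{L-1}\bW_L$ is almost surely the minimum of $F$, $d$ and the numbers of active units, because a minor of that order is a nonzero polynomial in the weights. There are finitely many patterns, so on the event above the Jacobian at $p_0$ almost surely has rank at least $\omega/4$.

\end{document}
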